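# On the parametrization of maximal $e$-monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graph of a maximal monotone operator on a Hilbert space $H$ is homeomorphic to $H$. We ask for which errors this remains true for maximal $e$-monotone operators, whose Minty map can fail to be injective or surjective. Let $e(x,y)\le\varphi(\|x-y\|)$, with $\varphi$ nondecreasing and of at most quadratic growth. If $\int_0^1\varphi(t)^2t^{-3}dt<\infty$, the graph is uniformly homeomorphic to $H$, provided that $e$ is of negative type, or that $e$ is separately upper semicontinuous and the domain is closed and convex. The condition is sharp in infinite dimension: if $e(x,y)=\varphi(\|x-y\|)$, $\varphi(t)/t^2$ is nonincreasing, $\varphi(t)=O(t)$ at $0$ and the integral diverges, then some maximal $e$-monotone operator with closed convex domain has a disconnected graph. For $e(x,y)=\|x-y\|^p$, $1<p<2$, we obtain locally Hölder parametrizations of every order below $p-1$, and no order above $p-1$ is possible in general.

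**Key words:** $e$-monotonicity, maximality, Minty parametrization, kernels of negative type, uniform homeomorphism

**MSC:** 47H05 (47H04, 46B80)

## 1 Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space. The domain and the graph of an operator $T:H\to2^H$ are denoted by $D(T)$ and $\mathrm{gr}(T)$, and graphs carry the norm metric of $H\times H$. A *uniform homeomorphism* is a bijection which, together with its inverse, is uniformly continuous.

An *error bifunction* is a symmetric function $e:H\times H\to\mathbb R_+$. Two pairs $(x,x^*)$ and $(y,y^*)$ are *$e$-monotonically related* if
$$\langle x^*-y^*,x-y\rangle\ge-e(x,y).$$
Following Alizadeh, Bianchi and Pini [1], we call $T$ *$e$-monotone* if any two points of its graph are so related. It is *maximal $e$-monotone* if, in addition, every pair related to the whole graph belongs to it. Maximal extensions exist by Zorn's lemma.

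For $e=0$, Minty's theorem [10] (see also [3]) says that
$$m_\lambda(x,x^*)=x+\lambda x^*,\qquad\lambda>0,$$
maps the graph of a maximal monotone operator bi-Lipschitz onto $H$. For quadratic errors the same holds when $\lambda$ is small, since one may add a multiple of the identity. This is the source of the Lipschitz manifold structure of subdifferential graphs in [14, 12].

Larger errors have been studied with regard to local boundedness, maximality and subdifferentials (see, for instance, [16, 6, 2, 1]). A dimensional counterpart of Minty's theorem is known for subdifferentials of semialgebraic functions [8]. We are not aware of a published parametrization theorem in Hilbert spaces for errors larger than quadratic.

Our starting point is Proposition 7 of [1]. The computation made there shows that two points of an $e$-monotone graph with the same image under $m_\lambda$ satisfy $\|x-y\|^2\le\lambda e(x,y)$. So the Minty map has small fibres, although it need not be injective. This suggests the question studied here:

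*For which errors is the graph of every maximal $e$-monotone operator still homeomorphic to $H$?*

The answer involves the following notions. We write $r_k=2^{-k}$.

**Definition 1** *A* gauge *is a nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ and $\varphi(t)=O(t^2)$ as $t\to\infty$. It is* regular *if $\varphi(t)/t^2$ is nonincreasing and $\varphi(t)=O(t)$ as $t\downarrow0$. It satisfies the* square Dini condition *if*
$$\int_0^1\Big(\frac{\varphi(t)}t\Big)^2\frac{dt}t<\infty.\tag{1}$$

By monotonicity, (1) is equivalent to $\sum_{j\ge0}(\varphi(r_j)/r_j)^2<\infty$, and it implies $\varphi(t)=o(t)$ at $0$. Regular gauges are continuous. They include $t\,\omega(t)$ for every concave modulus of continuity $\omega$.

**Definition 2** *An error bifunction $e$ is of* negative type *if $e(x,y)=\|g(x)-g(y)\|^2$ for some map $g$ from $H$ into a Hilbert space $K$.*

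This class is closed under positive multiples and pointwise convergent sums. By Schoenberg's results [15], it contains $\|x-y\|^p$ for $0<p\le2$, and $1-\exp(-\|x-y\|^2/r^2)$ for $r>0$.

Besides Minty's theorem, we use two classical facts.

* A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun; see [4, Chapter 1]).
* In infinite dimension there is a Lipschitz retraction of the closed unit ball onto the unit sphere [5].

The use of Schoenberg's embeddings in extension problems goes back at least to Minty [11]. Building a parametrization as a limit of maps between approximating manifolds is Reifenberg's idea [13]. In that theory, square summable errors give bi-Lipschitz estimates [7]. Here they decide the topological type itself.

The paper has four further sections. In Section 2 we express a maximal $e$-monotone operator, for $e$ of negative type, through a family of maximal monotone operators. Section 3 contains the parametrization theorem. In Section 4 we construct disconnected graphs and obtain the main result, Theorem 10: for regular gauges in infinite dimension, (1) is the exact condition. Section 5 deals with power errors and Hölder exponents.

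## 2 Maximality and errors of negative type

We denote by $N_C$ the normal cone of a nonempty closed convex set $C$, and begin with an elementary observation.

**Lemma 3** *Let $D(T)=C$ be nonempty, closed and convex, and assume $T(y)+N_C(y)\subseteq T(y)$ for all $y\in C$. If $(x,x^*)$ is $e$-monotonically related to $\mathrm{gr}(T)$ for some error bifunction $e$, then $x\in C$.*

**Proof.** Let $y$ be the projection of $x$ onto $C$, and let $y^*\in T(y)$. For every $\tau>0$ we have $y^*+\tau(x-y)\in T(y)$, whence $\tau\|x-y\|^2\le\langle x^*-y^*,x-y\rangle+e(x,y)$. Therefore $x=y$. ■

The next result places $T$ on the diagonal of a family of monotone operators indexed by $a\in K$, in the spirit of Browder's semimonotone mappings.

**Proposition 4** *Let $e(x,y)=\|g(x)-g(y)\|^2$ with $g:H\to K$, and let $T$ be maximal $e$-monotone. There is a set $W\subseteq H\times H\times K$ such that:*

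*(i) $\langle x^*-y^*,x-y\rangle\ge-\|a-b\|^2$ for all $(x,x^*,a),(y,y^*,b)\in W$;*

*(ii) $(x,x^*)\in\mathrm{gr}(T)$ if and only if $(x,x^*,g(x))\in W$;*

*(iii) for every $\lambda>0$, $z\in H$ and $a\in K$ there is exactly one $x=R_\lambda(z,a)$ such that $(x,(z-x)/\lambda,a)\in W$, and*
$$\|R_\lambda(z,a)-R_\lambda(z,b)\|\le\sqrt\lambda\,\|a-b\|.$$

**Proof.** The pairs $\big((x,g(x)),(x^*,g(x))\big)$ with $(x,x^*)\in\mathrm{gr}(T)$ form a monotone graph in $H\oplus K$. Let $S$ be a maximal monotone extension of it, and set
$$W=\big\{\big(x,x^*,\tfrac12(\xi+\xi^*)\big):\ (x^*,\xi^*)\in S(x,\xi)\big\}.$$
Property (i) follows from the monotonicity of $S$ and the inequality $\langle u,v\rangle\le\|\frac12(u+v)\|^2$.

The direct implication in (ii) holds by construction. Conversely, if $(x,x^*,g(x))\in W$, then $(x,x^*)$ is $e$-monotonically related to $\mathrm{gr}(T)$ by (i), so it belongs to $\mathrm{gr}(T)$.

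For (iii), let $U(x,\xi)=(\sqrt\lambda\,x,\xi)$. The operator $USU$ is maximal monotone, so $(z/\sqrt\lambda,2a)$ lies in the range of $I+USU$. This means that $x+\lambda x^*=z$ and $\xi+\xi^*=2a$ for some $(x^*,\xi^*)\in S(x,\xi)$. If $(x,x^*,a)$ and $(y,y^*,b)$ belong to $W$ and $x+\lambda x^*=y+\lambda y^*$, then (i) gives $\|x-y\|^2\le\lambda\|a-b\|^2$. This proves uniqueness and the estimate. ■

We will replace $g$ by Lipschitz maps at a sequence of scales. For a gauge $\varphi$ and a parameter $0<\theta\le1/8$, define $\varepsilon(\lambda)\in[0,+\infty]$ by
$$\varepsilon(\lambda)^2=\sup_{t\ge0}\Big(\frac{\varphi(t)}{\theta\lambda}-\frac{t^2}{\lambda^2}\Big).\tag{2}$$
Given $\lambda_0>0$, put
$$\lambda_k=2^{-k}\lambda_0,\qquad\varepsilon_k=\varepsilon(\lambda_k),\qquad\sigma_k=\Big(\sum_{i\ge k}\varepsilon_i^2\Big)^{1/2}.$$

**Lemma 5** *Let the gauge $\varphi$ satisfy (1). For every $\eta>0$ one can choose $\lambda_0$, depending only on $\varphi,\theta,\eta$, so that $\sigma_0\le\eta$.*

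*With this choice, let $g:H\to K$ satisfy $\|g(x)-g(y)\|^2\le\varphi(\|x-y\|)$. Then there are maps $g_k:H\to K$, converging uniformly to $g_\infty:=g$, such that for all $x,y\in H$ and all $k<j\le\infty$,*
$$\|g_k(x)-g_k(y)\|^2\le\frac\theta{\lambda_k}\|x-y\|^2,\tag{3}$$
$$\|g_k(x)-g_j(y)\|^2\le\frac{\|x-y\|^2}{4\lambda_k}+\frac{\lambda_k\varepsilon_k^2}2.\tag{4}$$

**Proof.** Take $\lambda_0$ so small that $\varphi(t)\le\theta t^2/\lambda_0$ for $t\ge1$, and put $\omega_j=\varphi(r_j)/r_j$. Splitting $(0,1]$ into the intervals $(r_{j+1},r_j]$, we obtain
$$\varepsilon_k^2\le\sum_{j\ge0}\Big(\frac{\omega_jy_{jk}}\theta-\frac{y_{jk}^2}4\Big)^+,\qquad y_{jk}=\frac{r_j}{\lambda_k}.$$
For fixed $j$, the numbers $y_{jk}$ form a geometric progression of ratio $2$. Only those smaller than $4\omega_j/\theta$ contribute, and their sum is at most $8\omega_j/\theta$. Hence
$$\sum_k\varepsilon_k^2\le8\theta^{-2}\sum_j\omega_j^2<\infty.$$
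Replacing $\lambda_0$ by a later term $\lambda_m$, we get $\sigma_0\le\eta$.

Let $(u_x)_{x\in H}$ be an orthonormal family in an auxiliary Hilbert space. Fix $k$ and set $\hat x=(x,2^{-1/2}\lambda_k\varepsilon_ku_x)$. For $x\ne y$, (2) gives
$$\|g(x)-g(y)\|^2\le\frac\theta{\lambda_k}\big(\|x-y\|^2+\lambda_k^2\varepsilon_k^2\big)=\frac\theta{\lambda_k}\|\hat x-\hat y\|^2.$$
Extend the map $\hat x\mapsto g(x)$ by Kirszbraun's theorem, and let $g_k(x)$ be the value of the extension at $(x,0)$. Then (3) holds, and
$$\|g_k(x)-g(x)\|^2\le\theta\lambda_k\varepsilon_k^2/2.$$
By (2), the sequence $\lambda_k\varepsilon_k^2$ is nonincreasing, and it tends to $0$. So $g_k\to g$ uniformly, and $\|g_k(y)-g_j(y)\|^2\le2\theta\lambda_k\varepsilon_k^2$ for $j>k$. Together with (3) and $\theta\le1/8$, this yields (4). ■

## 3 Parametrization of the graph

The following theorem holds in every dimension.

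**Theorem 6** *Let $\varphi$ be a gauge satisfying (1), and let $e$ be of negative type with $e(x,y)\le\varphi(\|x-y\|)$. Let $T:H\to2^H$ be maximal $e$-monotone. For every $\eta>0$ there are $\lambda>0$ and a uniform homeomorphism $F:\mathrm{gr}(T)\to H$ such that*
$$\|F(x,x^*)-(x+\lambda x^*)\|\le\eta\lambda\qquad\forall(x,x^*)\in\mathrm{gr}(T).$$
*The number $\lambda$ and moduli of continuity for $F$ and $F^{-1}$ can be chosen to depend only on $\varphi$ and $\eta$.*

**Proof.** Fix $0<\theta\le1/8$, and take $W$, $\lambda_0$ and $g_k$ from Proposition 4 and Lemma 5. Put
$$M_k=\{(x,x^*):(x,x^*,g_k(x))\in W\},\qquad M_\infty=\mathrm{gr}(T).$$
For $w=(v,v^*)\in H\times H$, define
$$L_kw=\frac v{\lambda_k}+v^*,\qquad|w|_k^2=\frac{\|v\|^2}{\lambda_k^2}+\|v^*\|^2.$$
The norms $|\cdot|_k$ increase with $k$, and $\|L_kw\|\le2^{k+1}|w|_0$.

*Step 1: the approximating graphs.* If $0<\lambda\le\lambda_k$, the map $x\mapsto R_\lambda(z,g_k(x))$ is a strict contraction for every $z$, by (3) and Proposition 4 (iii). Its fixed points correspond to the points of $M_k$ with $x+\lambda x^*=z$. Consequently, both $L_k$ and $L_{k+1}$ map $M_k$ bijectively onto $H$.

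We use the identities
$$\|L_kw\|^2=|w|_k^2+\frac2{\lambda_k}\langle v,v^*\rangle,$$
$$\|L_{k+1}w\|^2-\|L_kw\|^2=\frac3{\lambda_k^2}\|v\|^2+\frac2{\lambda_k}\langle v,v^*\rangle,$$
$$4\|L_kw\|^2-\|L_{k+1}w\|^2=3\|v^*\|^2+\frac4{\lambda_k}\langle v,v^*\rangle.$$
Suppose first that $w\in M_k-M_k$. Proposition 4 (i) and (3) give $\langle v,v^*\rangle\ge-\theta\|v\|^2/\lambda_k$. The identities then imply
$$|w|_k^2\le2\|L_kw\|^2,\qquad\|L_kw\|\le\|L_{k+1}w\|\le(2+2\theta)\|L_kw\|.\tag{5}$$
Suppose next that $w\in M_j-M_k$ with $k<j\le\infty$. Using (4) in place of (3), we find
$$|w|_k^2\le2\|L_kw\|^2+2\varepsilon_k^2,\qquad\|L_kw\|^2\le\|L_{k+1}w\|^2+\varepsilon_k^2.\tag{6}$$

*Step 2: convergence of orbits.* Call *orbit* a sequence of points $P_k\in M_k$, $k\ge0$, such that
$$L_{k+1}P_{k+1}=L_{k+1}P_k\qquad\text{for all }k.$$
By Step 1, each point of each $M_k$ is the $k$-th term of exactly one orbit. We label orbits by $u=L_0P_0\in H$.

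Fix an orbit and an index $l$, and put $b_i=\|L_i(P_l-P_i)\|^2$ for $i\le l$. Then $b_l=0$. For $i<l$, the second inequality in (6) gives
$$b_i\le\|L_{i+1}(P_l-P_i)\|^2+\varepsilon_i^2=b_{i+1}+\varepsilon_i^2.$$
Thus the errors add in squares. Summing, and using the first inequality in (6), we get
$$\|L_k(P_l-P_k)\|\le\sigma_k,\qquad|P_l-P_k|_k\le2\sigma_k\qquad(k<l).$$
Since $\sigma_k\to0$, the orbit converges to a point $\Phi(u)$, and
$$\|L_k(\Phi(u)-P_k)\|\le\sigma_k,\qquad|\Phi(u)-P_k|_k\le2\sigma_k.\tag{7}$$
Write $P_k=(x_k,x_k^*)$ and $\Phi(u)=(x,x^*)$. For every $(y,y^*)\in\mathrm{gr}(T)$ we have
$$\langle x_k^*-y^*,x_k-y\rangle\ge-\|g_k(x_k)-g(y)\|^2.$$
As $g$ is continuous and $g_k\to g$ uniformly, $g_k(x_k)\to g(x)$. Hence $\Phi(u)$ is $e$-monotonically related to $\mathrm{gr}(T)$, and maximality gives $\Phi(u)\in\mathrm{gr}(T)$.

*Step 3: comparison of two orbits.* Let $(P_k)$ and $(P_k')$ have labels $u$ and $u'$, and set $d_k=\|L_k(P_k-P_k')\|$. Since $d_{k+1}=\|L_{k+1}(P_k-P_k')\|$, (5) yields
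$$\|u-u'\|\le d_k\le(2+2\theta)^k\|u-u'\|.$$
Combining this with (5) and (7), we obtain for every $k\ge0$
$$|\Phi(u)-\Phi(u')|_0\le2(2+2\theta)^k\|u-u'\|+4\sigma_k,\tag{8}$$
$$\|u-u'\|\le2^{k+1}|\Phi(u)-\Phi(u')|_0+2\sigma_k.\tag{9}$$
Therefore $\Phi$ is a uniform homeomorphism of $H$ onto its image. In particular the image is complete, hence closed.

*Step 4: surjectivity.* Let $Q\in\mathrm{gr}(T)$. For a given $k$, choose the orbit with $L_kP_k=L_kQ$, and let $u$ be its label. By (6), $|Q-P_k|_k\le\sqrt2\,\varepsilon_k$, and so $|Q-\Phi(u)|_0\le4\sigma_k$ by (7). As $k$ is arbitrary and the image is closed, $Q\in\Phi(H)$.

Finally, take $\lambda=\lambda_0$ and $F=\lambda_0\Phi^{-1}$. The first inequality in (7), with $k=0$, gives $\|F-m_\lambda\|\le\lambda\sigma_0\le\eta\lambda$ on $\mathrm{gr}(T)$. ■

If the domain is closed and convex, the error need not be of negative type.

**Corollary 7** *Let $\varphi$ be a gauge satisfying (1). Let $e$ be an error bifunction with $e(x,y)\le\varphi(\|x-y\|)$, such that $e(\cdot,y)$ is upper semicontinuous for every $y$. If $T$ is maximal $e$-monotone and $D(T)$ is closed and convex, then the conclusion of Theorem 6 holds.*

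**Proof.** Choose $b$ with $\varphi(t)\le bt^2$ for $t\ge1$, and define
$$\tilde\varphi(t)=bt^2+2\sum_{k\ge1}\varphi(2r_k)\big(1-\exp(-t^2/r_k^2)\big).$$
This is a gauge with $\tilde\varphi\ge\varphi$, and $\tilde e(x,y)=\tilde\varphi(\|x-y\|)$ is of negative type. Moreover,
$$\frac{\tilde\varphi(r_j)}{r_j}\le br_j+2\sum_{k\ge1}\frac{\varphi(2r_k)}{r_k}\,2^{-|j-k|},$$
so $\tilde\varphi$ satisfies (1) by Young's convolution inequality. It is thus enough to show that $T$ is maximal $\tilde e$-monotone.

Let $(x,x^*)$ be $\tilde e$-monotonically related to $\mathrm{gr}(T)$, and put $C=D(T)$. Maximality gives $T(y)+N_C(y)\subseteq T(y)$, as in the proof of [1, Lemma 13]. Hence $x\in C$ by Lemma 3.

For $(y,y^*)\in\mathrm{gr}(T)$ and $0<t<1$, let $x_t=x+t(y-x)$ and pick $x_t^*\in T(x_t)$. Then
$$\langle y^*-x_t^*,y-x\rangle\ge-\frac{e(x_t,y)}{1-t},\qquad\langle x_t^*-x^*,y-x\rangle\ge-\frac{\tilde\varphi(t\|y-x\|)}t.$$
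Adding and letting $t\downarrow0$, we get $\langle y^*-x^*,y-x\rangle\ge-e(x,y)$. Therefore $(x,x^*)\in\mathrm{gr}(T)$. ■

## 4 Maximal $e$-monotone operators with disconnected graph

To show that (1) is sharp, we first split a regular gauge into contributions from the different scales.

**Lemma 8** *Let $\varphi$ be a regular gauge. There are numbers $b\ge0$ and $\mu_k\ge0$, $k\ge1$, such that for all $t\ge0$*
$$\sum_{k\ge1}\mu_k\min\{t^2,r_k^2\}\le\varphi(t)\le bt^2+8\sum_{k\ge1}\mu_k\min\{t^2,r_k^2\}.\tag{10}$$
*If (1) fails, the numbers $\delta_k=\mu_kr_k$ satisfy $\sum_k\delta_k^2=\infty$.*

**Proof.** The function
$$\psi(s)=\tfrac12\inf_{r>0}\varphi(r)(1+s/r^2)$$
is concave and nondecreasing. Regularity gives $\psi(t^2)\le\varphi(t)\le2\psi(t^2)$, and in particular $\psi(0+)=0$. Let $\psi'$ be the right derivative of $\psi$, and set $\mu_k=\psi'(r_k^2)-\psi'(r_{k-1}^2)$. By telescoping, for every $\xi>0$,
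$$\psi'(4\xi)-\psi'(1)\le\sum_{k\ge1,\ r_k^2>\xi}\mu_k\le\psi'(\xi).$$
Integrating over $0<\xi<t^2$ gives (10) with $b=8\psi'(1)$.

In particular,
$$\frac{\varphi(r_j)}{r_j}\le br_j+8\sum_{k\ge1}\delta_k2^{-|j-k|}.$$
So (1) holds whenever $(\delta_k)$ is square summable. ■

**Theorem 9** *Let $H$ be infinite dimensional, let $\varphi$ be a regular gauge for which (1) fails, and let $e(x,y)=\varphi(\|x-y\|)$. There is a maximal $e$-monotone operator on $H$ whose domain is closed and convex and whose graph is disconnected.*

**Proof.** Let $\rho$ be a retraction of the closed unit ball of $H$ onto the unit sphere, with Lipschitz constant $L\ge1$, and put $c=1/(4L)$. Choose $\Lambda$ such that $\varphi(t)\le\Lambda t$ for small $t$. By Lemma 8, the positive integers can be divided into consecutive finite intervals $J_1,J_2,\dots$ with
$$\sum_{k\in J_j}\delta_k^2\ge\Big(\frac{\Lambda+1}c\Big)^2.$$
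Let $\ell_0=1$ and $\ell_j=r_{\min J_j}$, and define
$$a_j(s)=\Big(1-\frac{\operatorname{dist}(s,[\ell_j,\ell_{j-1}])}{\ell_j}\Big)^+,\qquad s\in\mathbb R.$$
For each $s$, only finitely many $a_j(s)$ are nonzero. Also, $a_j$ is $(1/r_k)$-Lipschitz for every $k\in J_j$.

Identify $H$ isometrically with $\mathbb R\oplus\ell_2(H)$, and write its points as $X=(s,x_1,x_2,\dots)$. On the closed convex set
$$C=\{X:\ \|x_k\|\le r_k\ \text{ for all }k\}$$
define $B(X)=(0,B_1(X),B_2(X),\dots)$ by
$$B_k(X)=c\,\delta_k\,a_j(s)\,\rho(x_k/r_k),\qquad k\in J_j.$$
If $X,Y\in C$ and $t=\|X-Y\|$, then
$$\|B_k(X)-B_k(Y)\|\,\|x_k-y_k\|\le c\delta_k\min\{2Lt/r_k,2\}\min\{t,2r_k\}\le\mu_k\min\{t^2,r_k^2\}.$$
By (10), the operator $B+N_C$ is $e$-monotone. Let $T$ be a maximal $e$-monotone extension of it. Lemma 3, applied to $B+N_C$, gives $D(T)=C$.

We claim that, writing $V=(V_0,V_1,\dots)$,
$$V\in T(X)\ \text{ and }\ s\in[\ell_j,\ell_{j-1}]\quad\Longrightarrow\quad\sum_{k\in J_j}\|V_k\|^2\ge1.\tag{11}$$
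Let $h$ have components $h_k=-\delta_k\rho(x_k/r_k)$ for $k\in J_j$, and all other components zero. Then $c\|h\|\ge\Lambda+1$. If $\|x_k\|=r_k$, then $h_k$ is a nonpositive multiple of $x_k$. Hence $X+\tau h\in C$ for small $\tau>0$, and for such $\tau$
$$\langle B(X+\tau h)-V,h\rangle\ge-\frac{\varphi(\tau\|h\|)}\tau\ge-\Lambda\|h\|.$$
Since $a_j(s)=1$, the left-hand side tends to $-c\|h\|^2-\langle V,h\rangle$ as $\tau\downarrow0$. Therefore
$$-\langle V,h\rangle\ge(c\|h\|-\Lambda)\|h\|\ge\|h\|,$$
which proves (11).

Let $G^+$ be the part of $\mathrm{gr}(T)$ where $s>0$. It is a nonempty, proper, relatively open subset of $\mathrm{gr}(T)$. Suppose that it is not relatively closed. Then there is a norm convergent sequence $(X^n,V^n)$ in $G^+$ whose first coordinates $s^n$ tend to $0$. For large $n$ we have $s^n\in[\ell_{j_n},\ell_{j_n-1}]$, with $j_n\to\infty$. Norm convergence of $V^n$ forces $\sum_{k\in J_{j_n}}\|V_k^n\|^2\to0$, contradicting (11). Thus $\mathrm{gr}(T)$ is disconnected. ■

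We can now state the characterization.

**Theorem 10** *Let $H$ be infinite dimensional, let $\varphi$ be a regular gauge, and let $e(x,y)=\varphi(\|x-y\|)$. The following statements are equivalent:*

*(i) $\int_0^1\varphi(t)^2t^{-3}\,dt<\infty$;*

*(ii) every maximal $e$-monotone operator with closed convex domain has a graph uniformly homeomorphic to $H$;*

*(iii) every maximal $e$-monotone operator with closed convex domain has a connected graph.*

*If $e$ is of negative type, the words "with closed convex domain" can be deleted from (ii) and (iii).*

**Proof.** Statement (i) implies (ii) by Corollary 7, or by Theorem 6 in the case of negative type. Clearly (ii) implies (iii). Finally, (iii) implies (i) by Theorem 9. ■

**Example 11** *For $a\ge0$, let*
$$\varphi_a(t)=\sum_{k\ge1}k^{-a}r_k\big(1-\exp(-t^2/r_k^2)\big).$$
*This is a regular gauge, the corresponding error is of negative type, and $\varphi_a(t)$ is comparable to $t/\log^a(1/t)$ near $0$. In infinite dimension, all maximal $e$-monotone graphs are therefore homeomorphic to $H$ exactly when $a>1/2$. In particular, the condition $\varphi(t)=o(t)$ is not sufficient.*

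## 5 Power errors and Hölder parametrizations

For power errors, the estimates (8) and (9) give explicit moduli.

**Theorem 12** *Let $e(x,y)=\|x-y\|^p$ with $p\ge1$.*

*(i) If $H$ is infinite dimensional, then all maximal $e$-monotone graphs are homeomorphic to $H$ if and only if $1<p\le2$.*

*(ii) Let $H$ be arbitrary, $1<p<2$ and $0<\gamma<p-1$. For every maximal $e$-monotone operator $T$ there is a bijection $\Phi:H\to\mathrm{gr}(T)$ such that, with $t=\|u-u'\|$ and $d=\|\Phi(u)-\Phi(u')\|$,*
$$d\le A\max\{t^\gamma,t\},\qquad t\le A\max\{d^{\,p-1},d\}\qquad\forall u,u'\in H,$$
*where $A$ depends only on $p$ and $\gamma$.*

**Proof.** (i) For $1\le p\le2$ apply Theorem 10. Let $p>2$, and fix a unit vector $v$. The set $(\{0\}\times v^\perp)\cup\{(v,-v)\}$ is an $e$-monotone graph; let $T$ be a maximal extension. Because $T(0)\supseteq v^\perp$, the domain of $T$ lies in $\mathbb Rv$. If $x^*\in T(v/2)$, then
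$$\langle x^*,v/2\rangle\ge-2^{-p},\qquad\langle x^*+v,-v/2\rangle\ge-2^{-p}.$$
Adding gives $1/2\le2^{1-p}$, which is false. So $D(T)$, and with it $\mathrm{gr}(T)$, is disconnected.

(ii) For $\varphi(t)=t^p$, formula (2) shows that $\varepsilon(\lambda)$ is a constant multiple of $\lambda^\beta$, where $\beta=(p-1)/(2-p)$. Hence $\sigma_k$ is a constant multiple of $2^{-\beta k}$. Optimizing over $k$ in (8) and (9), we obtain at distances at most $1$ the exponents
$$\frac\beta{\beta+\log_2(2+2\theta)}\qquad\text{and}\qquad\frac\beta{\beta+1}=p-1,$$
respectively. The first exceeds $\gamma$ when $\theta$ is small. At larger distances, take $k=0$. ■

The first exponent cannot be raised above $p-1$.

**Example 13** *Let $1<p<2$ and $e(x,y)=\|x-y\|^p$, and let $v\in H$ be a unit vector. There is a maximal $e$-monotone operator whose graph is not the image of $H$ under any locally Hölder map of order $\gamma>p-1$.*

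A suitable multiple $\chi$ of a Weierstrass function satisfies $|\chi(s)-\chi(s')|\le|s-s'|^{p-1}$, and has oscillation at least $\kappa\ell^{\,p-1}$ on every interval of length $\ell\le1$, for some $\kappa>0$ (see [9, Example 11.3]). The operator $T(x)=\chi(\langle x,v\rangle)v$ is $e$-monotone. If $(x,x^*)$ is related to its graph, then
$$\langle T(x+\tau h)-x^*,h\rangle\ge-\tau^{p-1}\|h\|^p\qquad\forall h\in H,\ \tau>0.$$
Letting $\tau\downarrow0$ gives $x^*=T(x)$, so $T$ is maximal.

Suppose that a locally $\gamma$-Hölder map takes $H$ onto $\mathrm{gr}(T)$. Restricting it to a segment gives a $\gamma$-Hölder path $\tau\mapsto(x(\tau),T(x(\tau)))$, $0\le\tau\le1$, along which $s(\tau)=\langle x(\tau),v\rangle$ goes from $0$ to $1$. Let $\tau_i$ be the first time at which $s=i/N$. For some $i$ we have $\tau_{i+1}-\tau_i\le1/N$, while $\chi\circ s$ oscillates by at least $\kappa N^{1-p}$ on $[\tau_i,\tau_{i+1}]$. Thus $N^{1-p}=O(N^{-\gamma})$, and $\gamma\le p-1$.

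In this example no $m_\lambda$ is injective on the graph. Otherwise $s\mapsto s+\lambda\chi(s)$ would be monotone, and $\chi$ would have locally bounded variation, contrary to the oscillation bound.

Surjectivity of the Minty map can fail as well. So the range hypothesis in [1, Proposition 7] does not follow from maximality, even when Theorem 6 applies.

**Example 14** *Let $H$ be infinite dimensional, $1<p<2$ and $e(x,y)=\|x-y\|^p$. There is a maximal $e$-monotone operator $T$ such that the range of $I+\lambda T$ is not dense for any $\lambda>0$.*

Repeat the construction of Theorem 9 without the cut-off functions, that is, with $B_k(X)=c\delta_k\rho(x_k/r_k)$. This defines a vector of $H$, since (10) gives $\delta_k\le r_k^{p-1}$. Let $T$ be a maximal extension of $B+N_C$, and let $V\in T(X)$.

Argue as for (11), using the vector $h$ whose only nonzero component is $h_k=-\rho(x_k/r_k)$. Since $\tau^p=o(\tau)$, we get $\|V_k\|\ge c\delta_k$. Consequently,
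$$\|X+\lambda V\|\ge r_k(\lambda c\mu_k-1)\qquad\text{for every }k.$$
The sequence $(\mu_k)$ is unbounded, since otherwise (10) would give $t^p=O(t^2\log(1/t))$ at $0$. Hence $0$ is not in the closure of the range of $I+\lambda T$.

**Remark 15** *The necessity of (1) is proved only in infinite dimension and for regular gauges. In particular, the errors $\|x-y\|^p$ with $p<1$ are not covered. We also leave open whether the endpoint $\gamma=p-1$ is attained in Theorem 12 (ii).*
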